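\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\overline{\Gamma}}
\newcommand{\pre}[1]{\underline{#1}}
\newcommand{\post}[1]{\boxed{#1}}

\begin{document}

\begin{frontmatter}
\title{The Losses from Integration in Matching Markets can Approach One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I compute the largest loss from integration that no stable mechanism can avoid in marriage markets with strict and complete preferences. When gender-balanced communities with $N$ men and $N$ women in total merge, the average spouse falls in the worst case by exactly a fraction $(N-1)(N-2)/(2N^2)$ of the preference list. This tends to 50\%, whereas the best previous construction reached 37.5\%. I also find the exact worst case for unbalanced communities, ranking singlehood just below the worst spouse. For balanced communities of equal size in a large society, allowing a fraction $\varepsilon$ of all pairs to block after integration lowers the worst case only to $\frac12-\Theta(\sqrt\varepsilon)$.
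\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Many markets that allocate without prices remain fragmented. Hospitals may keep patient-donor pairs out of multi-hospital kidney exchanges \citep{ashlagi2014}, and school districts often resist consolidation, even though its estimated benefits for students can be sizeable \citep{aue2020}. One reason for this resistance is that a larger market brings more competitors along with more options. It is therefore useful to know how much harm a merger can do.

For marriage markets that use stable mechanisms, \citet{ortega2018} proves that a merger hurts at most half of the agents. \citet{ortega2019} shows that their losses can nevertheless outweigh the gains of the rest. For an even number $\kappa$ of communities, each with an even number $n$ of men and of women, he constructs preferences under which every stable mechanism moves the average spouse down by a fraction $\frac38-\frac{3}{4N}$ of the preference list, where $N=\kappa n$. He also proves that this fraction never exceeds $\frac12-\frac1N$, and leaves unbalanced communities as an open problem. \citet{kumar2022} solve the analogous problem for housing markets, where the worst case tends to $\frac12$. They record $\frac38$ as the best bound available for marriage markets, noting that it is not known to be tight.

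In this paper I close the gap. For any two or more gender-balanced communities, of any sizes, the largest unavoidable loss is exactly
\[
\frac{(N-1)(N-2)}{2N^2}=\frac12-\frac{3}{2N}+\frac1{N^2},
\]
where $N$ is the total number of men (Propositions \ref{prop:bound} and \ref{prop:main}). This exceeds Ortega's value for all $N>4$, and it can occur even when a single couple joins an existing market. Thus, in terms of average rank, the worst case for marriage markets is asymptotically as bad as the one for housing markets.

I then relax two assumptions. First, I obtain the exact worst case when communities have arbitrary positive numbers of men and women and singlehood is ranked just below the worst spouse (Proposition \ref{prop:unbalanced}). The formula identifies the societies in which integration yields total gains whatever the preferences. Second, I let the integrated market tolerate $\varepsilon N^2$ blocking pairs. For balanced communities of equal size and large $N$, the largest unavoidable loss then lies between $\frac12-30\sqrt\varepsilon$ and $\frac12(1-\sqrt\varepsilon)^2$, up to vanishing terms (Proposition \ref{prop:almost}).

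My constructions keep a feature of Ortega's: the winners gain very little. I combine it with a long chain of rejections, a device familiar from the instances on which deferred acceptance is slowest \citep{itoga1978} or treats students worst \citep{kesten2010}. That a small entrant can hurt a whole side of the market is also known, both in random markets \citep{ashlagi2017} and from an example of district consolidation \citep[Example 1]{aue2020}. The issue here is the net loss of the two sides together, under every stable selection before and after the merger.

\section{Model}
\label{sec:model}

I use the model of \citet{ortega2019}, with communities of arbitrary composition. A \emph{society} consists of $\kappa\ge2$ disjoint \emph{communities}. Community $i$ has $p_i\ge1$ men and $q_i\ge1$ women, and is \emph{balanced} if $p_i=q_i$. Let $p=\sum_i p_i$ and $q=\sum_i q_i$, and assume without loss of generality that $p\ge q$. Each agent strictly orders all agents of the opposite gender in the society and prefers any of them to being single. A society with such preferences is an \emph{extended matching problem} (EMP).

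In a \emph{matching} $\lambda$, each agent $x$ has one spouse $\lambda(x)$ of the opposite gender or is single. Agent $x$ \emph{desires} $y$ under $\lambda$ if $x$ strictly prefers $y$ to his or her outcome in $\lambda$. A man and a woman who desire each other form a \emph{blocking pair}, and a matching without blocking pairs is \emph{stable}. Stable matchings exist \citep{gale1962}, and they never leave both a man and a woman single.

A \emph{matching scheme} is a pair $\sigma=(\mu,\nu)$. The matching $\mu$, used before integration, marries agents only within their communities. The matching $\nu$ is used after integration. The scheme is \emph{stable} if $\mu$ is stable within each community and $\nu$ is stable in the society. An agent \emph{benefits} if he or she strictly prefers $\nu$ to $\mu$, and is \emph{harmed} in the opposite case.

Let $d_x(\lambda)$ be the number of agents whom $x$ desires under $\lambda$. The \emph{rank} of $x$'s outcome is $d_x(\lambda)+1$, so that being single comes one position after the worst spouse. Let $\ell_x$ be the length of $x$'s list, which is $q$ for men and $p$ for women. The \emph{total} and \emph{average gains from integration} are
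\[
\Gamma(\sigma)\coloneqq\sum_x\frac{d_x(\mu)-d_x(\nu)}{\ell_x},
\qquad
\G(\sigma)\coloneqq\frac{\Gamma(\sigma)}{p+q}.
\]
Write $D(\lambda)\coloneqq\sum_x d_x(\lambda)$, and let $L(\sigma)\coloneqq D(\nu)-D(\mu)$ be the net loss in rank positions. When $p=q$, I denote the common value by $N$, and then $\G(\sigma)=-L(\sigma)/(2N^2)$.

Every stable scheme has the following two properties.
\begin{itemize}
\item[(F1)] In each man-woman pair, at most one member desires the other under $\nu$. Neither does if they are married under $\nu$.
\item[(F2)] If $x$ is harmed, then $x$ is married under $\mu$ and $\mu(x)$ benefits.
\end{itemize}
Property (F2) holds because otherwise $x$ and $\mu(x)$ would block $\nu$. It is the key step in Proposition 2 of \citet{ortega2018}.

\section{Results}
\label{sec:results}

A society with three couples already displays the force behind the worst case.

\begin{proposition}
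\label{prop:example}
There is an EMP with balanced communities and $N=3$ in which every stable scheme has $\G(\sigma)=-\frac19$.
\end{proposition}

\begin{proof}
Let the communities be $\{m_1,m_2,w_1,w_2\}$ and $\{m_0,w_3\}$. In the lists below, spouses under $\mu$ are underlined and spouses under $\nu$ are boxed.
\[
\begin{array}{l@{\qquad}l}
m_0:\ \post{w_1}\succ\pre{w_3}\succ w_2 & w_1:\ \post{m_0}\succ\pre{m_1}\succ m_2\\[4pt]
m_1:\ \pre{w_1}\succ\post{w_2}\succ w_3 & w_2:\ \post{m_1}\succ\pre{m_2}\succ m_0\\[4pt]
m_2:\ \pre{w_2}\succ w_1\succ\post{w_3} & w_3:\ \pre{m_0}\succ m_1\succ\post{m_2}
\end{array}
\]
Within their community, $m_1$ and $w_1$ are each other's favourite, which determines $\mu$. In the society, $m_0$ and $w_1$ are each other's favourite, and so are $m_1$ and $w_2$ among the other four agents. This determines $\nu$. Three agents gain one position each, while $m_1$, $m_2$ and $w_3$ lose $1$, $2$ and $2$. Hence $L(\sigma)=2$ and $\G(\sigma)=-\frac2{18}$.
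\end{proof}

Here the newcomer $m_0$ displaces $m_1$, who in turn displaces $m_2$, so all men but one are harmed. The proof of the next bound shows why such an uneven division of the harm between genders matters.

\begin{proposition}
\label{prop:bound}
Consider an EMP with balanced communities, and let $\mu$ be stable within each community. There is a stable scheme $\sigma=(\mu,\nu)$, in which $\nu$ is the men-optimal or the women-optimal stable matching, such that
\[
\G(\sigma)\ge-\frac{(N-1)(N-2)}{2N^2}.
\]
\end{proposition}

\begin{proof}
Take any stable $\nu$, and suppose that $a$ men and $b$ women are harmed. A harmed agent $x$ loses at most $d_x(\nu)$ positions. There are $(a+b)N-ab$ man-woman pairs with a harmed member, and at least $\max\{a,b\}$ of them are married under $\nu$. By (F1), the harmed agents lose at most $(a+b)N-ab-\max\{a,b\}$ positions in total. By (F2), their $a+b$ former spouses gain at least one position each. With $u=\max\{a,b\}$ and $v=\min\{a,b\}$, this gives
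\begin{equation}
\label{eq:count}
\begin{split}
L(\mu,\nu)&\le(u+v)(N-1)-uv-u\\
&=(N-1)(N-2)-(N-1-u)(N-2-v).
\end{split}
\end{equation}
The last product is zero if $u=N-1$, and it is nonnegative if $v\le u\le N-2$. Thus $L(\mu,\nu)\le(N-1)(N-2)$ unless all men or all women are harmed.

Let $\nu_M$ and $\nu_W$ be the men-optimal and women-optimal stable matchings, and suppose that both give a loss above $(N-1)(N-2)$. No matching is strictly preferred to $\nu_M$ by every man, and none is strictly preferred to $\nu_W$ by every woman \citep[Theorem 2.27]{roth1990}. Hence $\nu_M$ harms all women and $\nu_W$ harms all men. By (F2), every man prefers $\nu_M$ to $\mu$, so no man has his first choice under $\mu$. Under $\nu_W$ each man therefore loses at most $N-2$ positions, while each woman gains at least one. Then $L(\mu,\nu_W)\le N(N-3)<(N-1)(N-2)$, a contradiction.
\end{proof}

Inequality \eqref{eq:count} also explains the constant $\frac38$. If equally many men and women are harmed, then $u=v\le N/2$ by (F2), and \eqref{eq:count} yields $L\le\frac34N(N-2)$. This is precisely the loss in \citet{ortega2019}. His construction is thus optimal among those that harm as many men as women. By lengthening the chain in Proposition \ref{prop:example} instead, I obtain the main result: the bound in Proposition \ref{prop:bound} is exact.

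\begin{proposition}
\label{prop:main}
For any $\kappa\ge2$ balanced communities, of any sizes, there is an EMP whose unique stable scheme satisfies
\[
\G(\sigma)=-\frac{(N-1)(N-2)}{2N^2}=-\frac12+\frac3{2N}-\frac1{N^2}.
\]
\end{proposition}

\begin{proof}
Divide each community into man-woman pairs. Label the pairs $(m_0,w_N)$, $(m_1,w_1),\dots,(m_{N-1},w_{N-1})$, with the first two taken from different communities. Preferences are as follows, where the dots stand for all remaining agents in any order.
\[
\begin{array}{rll}
m_0: & \post{w_1}\succ\pre{w_N}\succ\cdots & \\[4pt]
m_j: & \pre{w_j}\succ\cdots\succ\post{w_{j+1}}\succ w_N & \quad(1\le j\le N-2)\\[4pt]
m_{N-1}: & \pre{w_{N-1}}\succ\cdots\succ\post{w_N} & \\[8pt]
w_j: & \post{m_{j-1}}\succ\pre{m_j}\succ\cdots & \quad(1\le j\le N-1)\\[4pt]
w_N: & \pre{m_0}\succ\cdots\succ\post{m_{N-1}} &
\end{array}
\]
Let $(\mu,\nu)$ be a stable scheme. I show by induction that $\mu(w_j)=m_j$ for $1\le j\le N-1$. Woman $w_j$ is not married to $m_{j-1}$, because he lives in another community if $j=1$ and is married to $w_{j-1}$ if $j>1$. If she were not married to $m_j$ either, she and $m_j$ would block within their community. This proves the claim, and the two remaining agents $m_0$ and $w_N$ must marry each other.

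Now consider the husband of $w_N$ under $\nu$. For $0\le j\le N-2$, man $m_j$ prefers $w_{j+1}$ to $w_N$ and is the first choice of $w_{j+1}$, so he cannot be that husband. Hence $\nu(m_{N-1})=w_N$. Next, suppose that $\nu(m_j)=w_{j+1}$ for some $j\ge1$. Then $m_j$ desires $w_j$, who ranks him second, so she must be married to her first choice $m_{j-1}$. By downward induction, $\nu(m_j)=w_{j+1}$ for all $j$.

The $N$ agents $m_0,w_1,\dots,w_{N-1}$ gain one position each. The men $m_1,\dots,m_{N-2}$ lose $N-2$ positions each, while $m_{N-1}$ and $w_N$ lose $N-1$ each. Therefore
\[
L(\sigma)=(N-2)^2+2(N-1)-N=(N-1)(N-2).\qedhere
\]
\end{proof}

This loss exceeds $\frac34N(N-2)$ by $\frac14(N-2)(N-4)$ positions. It depends neither on the number of communities nor on their relative sizes.

The gender composition of the communities does matter. \citet{ortega2019} suggested that imbalance would reduce the losses, since integration lets single agents marry. The next result measures this effect exactly. Let $s\coloneqq\sum_i\min\{p_i,q_i\}$ be the number of couples before integration, and note that $s\ge\kappa\ge2$.

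\begin{proposition}
\label{prop:unbalanced}
Fix communities of which at least one is unbalanced. In every EMP, every stable scheme satisfies
\[
\G(\sigma)\ge-\frac{2s-q-1-s/p}{p+q}.
\]
There is an EMP whose unique stable scheme attains this bound.
\end{proposition}

\begin{proof}
I first prove the inequality. Let $A$ be the sum of $d_x(\mu)$ over the $2s$ agents who are married under $\mu$. Let $U$ be the number of man-woman pairs who are not married under $\nu$ and in which neither desires the other under $\nu$. A single agent has $d_x=\ell_x$, and $\nu$ has $q$ couples. Using (F1) and $q\le\ell_x\le p$, we get
\[
\sum_x\frac{d_x(\mu)}{\ell_x}\ge p+q-2s+\frac Ap,
\qquad
\sum_x\frac{d_x(\nu)}{\ell_x}\le\frac{pq-q-U}{q}\le p-1-\frac Up.
\]
Hence $\Gamma(\sigma)\ge q+1-2s+(A+U)/p$, and it suffices to show that $A+U\ge s$.

Call a couple of $\mu$ \emph{intact} if it is also a couple of $\nu$, and let $c$ be the number of intact couples. Give each couple of $\mu$ a representative: the man if the couple is intact, and otherwise a member who benefits, who exists by (F2). Each of the $s-c$ representatives $x$ of the second kind desires $\nu(x)$ under $\mu$, which contributes one unit to $A$.

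Next, pair each representative $x$ with the opposite-gender member $y$ of each intact couple other than $x$'s own. These $c(s-1)$ pairs are distinct, because intact couples are all represented by men. None is a couple of $\nu$, so none was used in the previous paragraph. Either $\{x,y\}$ is counted in $U$, or one of its members desires the other under $\nu$. In the latter case that member also desires the other under $\mu$, since neither $x$ nor $y$ is harmed, and this contributes one unit to $A$. Altogether, $A+U\ge s-c+c(s-1)\ge s$.

To attain the bound, form $\min\{p_i,q_i\}$ disjoint man-woman pairs in each community $i$. Since $p\ge q$ and some community is unbalanced, $s<p$, and so some man $m_0$ is left over. Label the pairs $(m_1,w_1),\dots,(m_s,w_s)$, with $w_1$ outside the community of $m_0$. Label the other agents $m_{s+1},\dots,m_{p-1}$ and $w_{s+1},\dots,w_q$. Choose any preferences such that:
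\begin{enumerate}
\item For $1\le j\le s$, man $m_j$ ranks $w_j$ first.
\item For $1\le j\le\min\{q,p-1\}$, woman $w_j$ ranks $m_{j-1}$ first and $m_j$ second.
\item If $p>q$, man $m_j$ ranks $w_{j+1}$ last for $0\le j\le q-1$.
\item If $p=q$, all men rank $w_q$ last, woman $w_q$ ranks $m_{q-1}$ last, and man $m_j$ ranks $w_{j+1}$ next to last for $0\le j\le q-2$.
\end{enumerate}
Let $(\mu,\nu)$ be a stable scheme. The first induction in the proof of Proposition \ref{prop:main} gives $\mu(w_j)=m_j$ for $j\le s$. The other members of any one community share the same gender and stay single. Thus $\sum_x d_x(\mu)/\ell_x=p+q-2s+s/p$.

If $p>q$, one of $m_0,\dots,m_q$ is single under $\nu$. For $j<q$ it cannot be $m_j$, who would block with $w_{j+1}$. So $m_q$ is single, and $w_q$ must then be married to $m_{q-1}$. If $p=q$, any $m_j$ with $j\le q-2$ who married $w_q$ would block with $w_{j+1}$, so again $\nu(m_{q-1})=w_q$. In both cases, a man $m_j$ with $j\ge1$ who marries $w_{j+1}$ desires $w_j$. The downward induction used before gives $\nu(m_j)=w_{j+1}$ for all $j<q$.

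If $p>q$, all women have their first choice under $\nu$, and the men's values of $d_x(\nu)$ add up to $q(q-1)+(p-q)q=q(p-1)$. If $p=q$, then $D(\nu)=(q-1)(q-2)+2(q-1)=q(p-1)$. Either way $\sum_x d_x(\nu)/\ell_x=p-1$, and so $\Gamma(\sigma)=q+1-2s+s/p$.
\end{proof}

Because $0<s/p<1$, such a society has positive total gains for all preferences and all stable schemes if and only if $2s\le q+1$. Integration raises the number of couples from $s$ to $q$, so gains are guaranteed precisely when it at least doubles that number, or falls one couple short of doing so. If $p=q$ and a fraction $\rho$ of the agents is initially single, the worst-case average loss is $\frac12-\rho-O(1/N)$.

One might object that Proposition \ref{prop:main} leans heavily on exact stability. In its EMP, the old matching $\mu$ is blocked in the society only by $(m_0,w_1)$, so a clearinghouse that tolerated one blocking pair could avoid the entire loss. My last result answers this objection. I measure instability by the proportion of pairs that block, as in \citet{eriksson2008}. A scheme $(\mu,\nu)$ is \emph{$\varepsilon$-stable} if $\mu$ is stable within each community and $\nu$ has at most $\varepsilon N^2$ blocking pairs. The matching $\nu$ may leave agents single.

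\begin{proposition}
\label{prop:almost}
Consider $\kappa\ge2$ communities with $n$ men and $n$ women each. Let $N=\kappa n$ and $0<\varepsilon\le1$.
\begin{itemize}
\item[(i)] There is an EMP in which every $\varepsilon$-stable scheme satisfies
\[
\G(\sigma)\le-\frac12+30\sqrt\varepsilon+\frac8N.
\]
\item[(ii)] If $\varepsilon\ge6/N$, every EMP has an $\varepsilon$-stable scheme that satisfies
\[
\G(\sigma)\ge-\frac12\Big(1-\sqrt{\varepsilon-6/N}\Big)^2-\frac2N.
\]
\end{itemize}
\end{proposition}

\begin{proof}[Proof of (i)]
Let $k=\lceil4\sqrt\varepsilon N\rceil$. It suffices to find an EMP in which every $\varepsilon$-stable scheme has $L(\sigma)\ge N^2-15kN$. Divide each community into man-woman pairs, and call the members of a pair \emph{companions}. If $k>N/6$, let companions rank each other first. Then $D(\mu)=0$, so $L(\sigma)\ge0$, which is enough. From now on $k\le N/6$.

I build a chain whose links are groups of $k$ agents. Let $r=\lfloor N/k\rfloor$, and choose disjoint sets $M_1,\dots,M_r$ of $k$ men each. Take $M_1$ and $M_2$ from the first $\lfloor\kappa/2\rfloor$ communities, and $M_3$ and $M_4$ from the others. This is possible because $\lfloor\kappa/2\rfloor n\ge N/3\ge2k$. For $1\le j\le r-2$, let $W_j$ be the set of companions of $M_{j+2}$. Let $W_{r-1}$ consist of $k$ further women, and let $Z$ contain all remaining women, so that $|Z|<2k$. Set $W_0=W_r=\emptyset$. Preferences are
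\[
\begin{array}{rll}
m\in M_j: & \text{companion}\succ\cdots\succ W_{j-1}\succ W_j\succ Z & \quad(1\le j\le r)\\[4pt]
w\in W_j: & M_j\succ M_{j+1}\succ\text{companion}\succ\cdots & \quad(1\le j\le r-1)
\end{array}
\]
where the entry ``companion'' is omitted for $M_1$, $M_2$ and $W_{r-1}$. Everything left unspecified is arbitrary. Let $(\mu,\nu)$ be an $\varepsilon$-stable scheme.

\emph{Before integration.} I claim that for $1\le j\le r-2$, each woman in $W_j$ marries her companion. Assume this for all smaller indices. Each man in $M_j\cup M_{j+1}$ either belongs to $M_1\cup M_2$, in which case $j\le2$ and he lives outside her community, or is married to a woman in $W_{j-2}\cup W_{j-1}$. So she marries none of them. If she did not marry her companion, who ranks her first, the two would block. This proves the claim. In these couples each man desires nobody and each woman desires $2k$ men. Fewer than $3k$ men and fewer than $3k$ women remain, and hence
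\begin{equation}
\label{eq:before}
D(\mu)\le2kN+6kN=8kN.
\end{equation}

\emph{After integration.} Let $B\le\varepsilon N^2\le k^2/16$ be the number of pairs that block $\nu$. Under $\nu$, let
\begin{itemize}
\item $t_j$ be the number of men in $M_j$ who are single or have a wife in $Z$,
\item $g_j$ be the number of men in $M_j$ who have a wife in $W_j$,
\item $z_j$ be the number of women in $W_j$ who have no husband in $M_j\cup M_{j+1}$, for $j<r$.
\end{itemize}
Put $h_j=g_j+t_j\le k$, and note that $h_r=t_r$. Only $(r-1)k$ women lie outside $Z$, so $\sum_{j=1}^r t_j\ge k$.

Fix $j<r$. The men counted by $t_j$ block with each of the $k-g_j$ women in $W_j$ who have no husband in $M_j$. The men counted by $h_{j+1}$ block with each of the women counted by $z_j$. These pairs lie in $M_j\times W_j$ and $M_{j+1}\times W_j$ respectively, so none is counted twice. Writing $B_j=t_j(k-g_j)+z_jh_{j+1}$, we have $\sum_{j<r}B_j\le B$.

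Exactly $k-g_j-z_j$ women in $W_j$ have a husband in $M_{j+1}$, and none of these husbands is counted by $h_{j+1}$. Hence $g_j\ge h_{j+1}-z_j$, and
\[
g_j^2\ge2g_jh_{j+1}-h_{j+1}^2\ge h_{j+1}^2-2z_jh_{j+1}.
\]
Since $h_j^2\ge g_j^2+2t_jg_j=g_j^2+2kt_j-2t_j(k-g_j)$, it follows that
\begin{equation}
\label{eq:potential}
h_j^2\ge h_{j+1}^2+2kt_j-2B_j.
\end{equation}
Summing \eqref{eq:potential} over all $j<r$ gives
\[
k^2\ge h_1^2\ge t_r^2+2k(k-t_r)-2B=k^2+(k-t_r)^2-2B.
\]
Therefore $t_r\ge k-\sqrt{2B}>0$. Summing \eqref{eq:potential} from any $j$ to $r-1$ now gives
\[
h_j^2\ge t_r^2-2B\ge k^2-2k\sqrt{2B}\ge\Big(1-\frac1{\sqrt2}\Big)k^2\ge\frac{k^2}4.
\]
So $h_j\ge k/2$ for all $j\le r$. As $\sum_{j<r}z_jh_{j+1}\le B$, we obtain $\sum_{j<r}z_j\le2B/k\le k/8$.

Consequently, the number of couples in the sets $(M_j\cup M_{j+1})\times W_j$, for $j<r$, is at least $(r-1)k-k/8\ge N-3k$. In each of them the husband ranks his wife among his last $4k$ choices. Thus
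\[
D(\nu)\ge(N-3k)(N-4k)\ge N^2-7kN.
\]
Together with \eqref{eq:before}, this yields $L(\sigma)\ge N^2-15kN$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take a stable scheme $(\mu,\lambda)$. I will preserve some couples of $\mu$ and use $\lambda$ elsewhere. Let $\Delta=D(\mu)$ and $\beta=\varepsilon N^2-6N\ge0$. At most $\Delta$ pairs block $\mu$ in the society. If $\Delta\le\beta$, the scheme $(\mu,\mu)$ is therefore $\varepsilon$-stable and has no loss. Assume that $\Delta>\beta$.

For a couple $i$ of $\mu$, let $\pi(i)$ be the couple of $\mu$ that contains the woman whom the man in $i$ marries under $\lambda$. Number the couples $1,\dots,N$ so that each cycle of the permutation $\pi$ has the form $(i,i+1,\dots,i')$. Let $\delta_i\le2N$ be the sum of $d_x(\mu)$ over the two members of couple $i$, and let $L_i$ be the corresponding sum of $d_x(\lambda)-d_x(\mu)$.

Place couple $i$ at position $\delta_1+\dots+\delta_{i-1}$ on a circle of circumference $\Delta$. Let $I$ be the set of couples in a uniformly random half-open arc of length $\beta$. For every arc, $\sum_{i\in I}\delta_i\le\beta+2N$. Each couple belongs to $I$ with probability $\beta/\Delta$, so we can fix an arc for which
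\[
\sum_{i\in I}L_i\ge\frac\beta\Delta\,L(\mu,\lambda).
\]

Define $\nu$ as follows. The couples in $I$ stay together. Every other agent $x$ marries $\lambda(x)$, unless $\lambda(x)$ belongs to a couple in $I$, in which case $x$ is single. Either $I$ or its complement is an interval of $\{1,\dots,N\}$. Hence at most two cycles of $\pi$ meet both sets, and each of these cycles enters and leaves $I$ once. At most four agents are therefore single.

Because $\lambda$ is stable, a pair that blocks $\nu$ contains a single agent or a member of a couple in $I$. There are at most $4N+\sum_{i\in I}\delta_i\le\varepsilon N^2$ such blocking pairs, so $(\mu,\nu)$ is $\varepsilon$-stable. Each single agent is at most $N$ positions worse off than under $\lambda$, and $L(\mu,\lambda)\le N^2-\Delta$ by (F1). Thus
\[
L(\mu,\nu)\le\Big(1-\frac\beta\Delta\Big)(N^2-\Delta)+4N\le\big(N-\sqrt\beta\big)^2+4N,
\]
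where the last step uses $\Delta+\beta N^2/\Delta\ge2N\sqrt\beta$. Dividing by $-2N^2$ completes the proof.
\end{proof}

Since $\frac12(1-\sqrt\varepsilon)^2\le\frac12-\frac12\sqrt\varepsilon$, the two parts show that tolerating instability reduces the worst-case loss in large societies by an amount of exact order $\sqrt\varepsilon$. In particular, the worst-case unavoidable loss still tends to $\frac12$ when $o(N^2)$ blocking pairs are allowed.

\section{Conclusion}

When balanced marriage markets merge, stability can force the average spouse down by $(N-1)(N-2)/(2N)$ positions, and a suitable stable matching always keeps the loss within that amount. With unbalanced communities, the worst case depends only on the numbers of men, of women and of couples before integration. With balanced communities of equal size, losses that approach half of the preference list remain unavoidable in the worst case even if a vanishing fraction of all pairs may block.

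I have not optimized the constants in Proposition \ref{prop:almost}, and the sharp coefficient of $\sqrt\varepsilon$ remains to be found. It would also be useful to have exact bounds for many-to-one markets, in which a school can gain on some seats and lose on others.

\end{document}
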